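# Downward sets and the Lipschitz constants of their selectors and retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-norm, the least best approximation of a point by a closed downward subset of $\mathbb R^n$ is a 1-Lipschitz function of the set, for the Hausdorff distance. We determine how much of this stability survives in the $\ell_p$-norm, $1\le p<\infty$. The least Lipschitz constant of a map that selects a point from every nonempty closed downward set is exactly $n^{1/p}$. If the sets are also convex, it is, within absolute constant factors, $n^{1/(p+2)}$ for $p\le 2$ and $n^{(p-1)/p^2}$ for $p\ge 2$. The Euclidean order is thus $n^{1/4}$, as against $n^{1/2}$ for compact convex sets. In the convex case we also find, within factors depending on $p$, the optimal constant when the selected point must be a best approximation up to a factor $\alpha\ge 3^{1/p}$. Finally, we show that all nonempty closed convex downward subsets of the sequence space $\ell_p$, $1\le p\le\infty$, are Lipschitz retracts of it if and only if $p=2$ or $p=\infty$.

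**Key words:** Comprehensive set; Downward set; Lipschitz retraction; Lipschitz selector; Steiner point

## 1. Introduction

The feasible set of an optimization problem is seldom known exactly. One therefore wants to choose a feasible point, preferably a nearly optimal one, by a rule that reacts little to perturbations of the set. For compact convex subsets of Euclidean $n$-space the best rule is the Steiner point. Its Lipschitz constant for the Hausdorff distance is of order $\sqrt n$, and no selector has a smaller one (see [9]). Selectors of Steiner type for other norms were constructed in [10].

Monotonicity can give much more stability than convexity. A set $A\subseteq\mathbb R^n$ is *downward* if it contains, together with each of its points, all coordinatewise smaller points. Martínez-Legaz, Rubinov and Singer [7, Proposition 2] proved that if $A$ is nonempty, closed and downward, and $r$ is the max-norm distance from $x$ to $A$, then
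$$x-r\mathbf 1,\qquad \mathbf 1=(1,\dots,1), \tag{1.1}$$
is the least best approximation of $x$ in $A$. In the max-norm this point is 1-Lipschitz in $A$ and 2-Lipschitz in $x$, whatever the dimension. Their theory was extended to Banach lattices with a strong unit in [8]. Convex downward sets are the comprehensive sets of game theory, where the same motion along the diagonal defines the egalitarian solution [4].

We shall determine how far this stability extends to the $\ell_p$-norms. For these norms (1.1) is $n^{1/p}$-Lipschitz in $A$, and we shall first see that no rule does better on the class of all closed downward sets. Our main result concerns convex closed downward sets. We shall prove that the least Lipschitz constant $\Lambda_p(n)$ of a selector on this class satisfies
$$\frac1{24}\,n^{\theta(p)}\le \Lambda_p(n)\le 27\,n^{\theta(p)},\qquad 
\theta(p)=\begin{cases}1/(p+2)&\text{if }1\le p\le 2,\\ (p-1)/p^2&\text{if }2\le p<\infty.\end{cases} \tag{1.2}$$
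So in Euclidean space convexity alone and downwardness alone each give the order $n^{1/2}$, while together they give $n^{1/4}$. We shall also find the cost of accuracy. For example, if $p=2$ and the selected point must be a best approximation up to a factor $\alpha\ge\sqrt3$, the optimal constant has order $\max\{n^{1/4},\sqrt n/\alpha\}$.

We then fix the set and let the point vary. A nonempty closed convex downward set admits a retraction with a dimension-free Lipschitz constant for $p=2$, by the metric projection, and for $p=\infty$, by (1.1). One might expect the intermediate values of $p$ to behave in the same way. We shall show that for every other $p$ the worst-case constant grows at least as a power of the dimension. For convex sets that need not be downward, such growth follows from the existence of badly complemented subspaces [6, 11]. That fact does not settle our question, since it holds for $p=\infty$ as well.

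Related stability questions have been studied for covering programs. The algorithms of [5] are Lipschitz in the cost vector, with the constraints fixed. In [2] a changing system of packing and covering constraints is followed in $\ell_1$ with a logarithmic competitive ratio, small violations being allowed. A competitive ratio is a different quantity from a Lipschitz constant (see [1]). To our knowledge, neither inequality in (1.2) was known for any $p$.

Several of our tools are classical. Averaging minimizers over random costs is the principle of the Steiner point and of the perturbed leader method [3]. Coordinates are kept away from zero, by small shifts, in [2, 5]. Lemma 3 below is a local form of the linearization argument of [6, 9]. The use of Hadamard matrices to obstruct projections goes back to [11].

Section 2 contains notation and two lemmas. Arbitrary downward sets are treated in Section 3. In Section 4 we construct a selector for convex downward sets, and in Section 5 we prove the matching lower bounds. Section 6 deals with retractions.

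## 2. Preliminaries

Let $I=\{1,\dots,n\}$. We use the following conventions:

- inequalities between vectors, $x^+=\max(x,0)$ and $|x|$ are understood coordinatewise;
- $e_i$ is the $i$-th unit vector, $\mathbf 1_S=\sum_{i\in S}e_i$, and $\mathbb R^S$ is the span of the $e_i$, $i\in S$;
- unless stated otherwise, $1\le p<\infty$ and distances are measured in $\|\cdot\|_p$;
- $d_A(x)$ is the distance from $x$ to $A$, and $d(A)=d_A(0)$;
- $H(A,B)=\sup_x|d_A(x)-d_B(x)|\in[0,+\infty]$ is the Hausdorff distance, and $H_2$ is its Euclidean version.

We put
$$\beta=\max\Big\{\frac12,\,1-\frac1p\Big\},\qquad \theta=\frac{\beta}{1+p\beta}. \tag{2.1}$$
Then $\theta$ is the exponent $\theta(p)$ of (1.2).

DEFINITION 1. A set $F$ is *upward* if $-F$ is downward. An upward set is *finitely generated* if it equals $P+\mathbb R^n_+$ for a convex polytope $P$, and a downward set is finitely generated if its negative is. From now on, all downward and upward sets are assumed nonempty and closed.

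DEFINITION 2. A *selector* on a family of sets is a map $s$ such that $s(A)\in A$ for each member $A$. It is *$L$-Lipschitz* if $\|s(A)-s(B)\|_p\le L\,H(A,B)$ whenever $H(A,B)<\infty$. It is *$\alpha$-accurate* if $\|s(A)\|_p\le\alpha\,d(A)$ for all $A$.

We denote by $\Lambda_p(n)$ the infimum of the Lipschitz constants of selectors on the convex downward subsets of $\mathbb R^n$. The same infimum over $\alpha$-accurate selectors is denoted by $\Lambda_p(n,\alpha)$.

REMARK 1. If $s$ is $\alpha$-accurate and $L$-Lipschitz on a translation invariant family, then $R(x,A)=x+s(A-x)$ is a point of $A$ within distance $\alpha\,d_A(x)$ of $x$. It is $L$-Lipschitz in $A$ and $(L+1)$-Lipschitz in $x$. In particular, $R(\cdot,A)$ is a retraction onto $A$, that is, a map into $A$ that fixes each point of $A$.

The reflection $A\mapsto -A$ preserves all these notions. To avoid minus signs, we carry out the proofs for upward sets.

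LEMMA 1. *Let $s$ be an $L$-Lipschitz selector on a family of upward sets that includes the finitely generated ones. Then $L\ge1$, and every member $F\subseteq\mathbb R^n_+$ satisfies*
$$\|s(F)\|_p\le\|s(\mathbb R^n_+)\|_p+L\,d(F). \tag{2.2}$$

*Proof.* Choose $u\in F$ with $\|u\|_p=d(F)$. Then $u+\mathbb R^n_+\subseteq F\subseteq\mathbb R^n_+$, so $H(F,\mathbb R^n_+)\le d(F)$, which gives (2.2). Since $\|s(F)\|_p\ge d(F)$, taking $F=t\mathbf 1+\mathbb R^n_+$ with $t\to\infty$ gives $L\ge1$. □

LEMMA 2. *Let $\alpha\ge1$, $n\ge(5\alpha)^p$ and $k=\lfloor n/(5\alpha)^p\rfloor$, so that $k\ge \frac12 n/(5\alpha)^p$. If $\|u\|_p\le\alpha k^{1/p}$ and $T\subseteq I$ has $k-1$ elements, then*
$$\frac1{n-k+1}\sum_{i\notin T}u_i\le\frac14. \tag{2.3}$$

*Proof.* We have $n-k\ge k((5\alpha)^p-1)\ge k(4\alpha)^p$. By Hölder's inequality, the left side of (2.3) is at most $(n-k+1)^{-1/p}\|u\|_p\le 1/4$. □

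We shall apply Lemma 2 to a *random triple* $(S,i,T)$. Here $S$ is a uniformly chosen $k$-subset of $I$, the index $i$ is uniform in $S$, and $T=S\setminus\{i\}$. Conditionally on $T$, the index $i$ is uniform in $I\setminus T$.

We also need standard estimates for a sum $X=\sum_j v_j\varepsilon_j$ with independent uniform signs $\varepsilon_j$. Khinchin's inequalities state that
$$\mathbb E|X|\ge\|v\|_2/\sqrt2,\qquad (\mathbb E|X|^q)^{1/q}\le\sqrt q\,\|v\|_2\quad(1\le q<\infty); \tag{2.4}$$
the constant in the first is due to Szarek [12]. If $X_1,\dots,X_n$ are such sums, possibly dependent, each with $\|v\|_2\le\sigma$, then
$$\mathbb E\max_j|X_j|\le\sigma\sqrt{2\ln(2n)}. \tag{2.5}$$

## 3. Selectors for arbitrary downward sets

Without convexity, the rule (1.1) remains optimal in every $\ell_p$-norm. The proof is a fixed point argument of Knaster–Kuratowski–Mazurkiewicz type.

THEOREM 1. *On the family of all downward subsets of $\mathbb R^n$, the selector (1.1) with $x=0$ is $n^{1/p}$-Lipschitz and $n^{1/p}$-accurate. No selector on this family has a smaller Lipschitz constant, and no continuous selector is $\alpha$-accurate with $\alpha<n^{1/p}$.*

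*Proof.* The first assertion follows from $\|\mathbf 1\|_p=n^{1/p}$ and $\|\cdot\|_\infty\le\|\cdot\|_p$.

Let $s$ be a continuous selector on the upward sets and let $t>0$. For $x$ in the simplex $\Sigma=\{x\ge0:\sum_i x_i=nt\}$, put
$$F_x=\bigcup_{i\in I}(x_ie_i+\mathbb R^n_+),\qquad f(x)=(x-s(F_x))^+ .$$
Since $H(F_x,F_y)\le\|x-y\|_\infty$, the map $f$ is continuous. Since $s(F_x)\in F_x$, we have $0\le f(x)\le x$, and some coordinate of $f(x)$ vanishes.

The map $x\mapsto x-f(x)+n^{-1}\|f(x)\|_1\mathbf 1$ sends $\Sigma$ into itself, so it has a fixed point $x$ by Brouwer's theorem. All coordinates of $f(x)$ are then equal, hence zero. Thus $s(F_x)\ge x$, and
$$\|s(F_x)\|_p\ge\|x\|_p\ge n^{1/p}t,\qquad d(F_x)=\min_i x_i\le t .$$
This proves the assertion on accuracy. If $s$ is $L$-Lipschitz, (2.2) gives $n^{1/p}t\le\|s(\mathbb R^n_+)\|_p+Lt$, and we let $t\to\infty$. □

## 4. Convex downward sets: construction of a selector

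The construction has two steps. First we average the $p$-th powers of best approximations over randomly weighted norms. Then we raise the small coordinates to a common level, which keeps the point in the set because the set is upward.

PROPOSITION 1. *One can assign to each convex upward set $F$ a vector $m(F)\in\mathbb R^n_+$ so that*
$$\big(m_i(F)^{1/p}\big)_{i\in I}\in F,\qquad \|m(F)\|_1\le 2\,d(F)^p, \tag{4.1}$$
*and, whenever $H(F,G)<\infty$ and $D=\max\{d(F),d(G)\}>0$,*
$$\|m(F)-m(G)\|_2\le 4\pi p\,D^{p-1}H(F,G). \tag{4.2}$$

*Proof.* For $w\in(0,\infty)^n$ let
$$V_F(w)=\min_{u\in F}\sum_{i\in I}w_i|u_i|^p .$$
The minimum is attained. Every minimizer $u$ is nonnegative, since otherwise $u^+\in F$ would give a smaller value. The function $V_F$ is finite and concave, hence locally Lipschitz and differentiable almost everywhere. If $u$ is a minimizer at $w$, then $(u_i^p)_{i\in I}$ is a supergradient of $V_F$ at $w$. So for almost every $w$ there is a unique minimizer $u(w)$, and
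$$u_i(w)^p=\partial_iV_F(w).$$

Let the coordinates of $w$ be independent, each with density $\rho(t)=2\sin^2(\pi t)$ on $[1,2]$. Define $m(F)=\mathbb E\,\nabla V_F(w)$. On $[1,2]^n$ we have
$$\|u(w)\|_p^p\le V_F(w)\le 2\,d(F)^p,$$
which gives the second part of (4.1). Since $F$ is closed and convex, $\mathbb E\,u(w)\in F$. By Jensen's inequality $m_i(F)^{1/p}\ge\mathbb E\,u_i(w)$, and the first part of (4.1) follows.

Put $\xi_i=-\rho'(w_i)/\rho(w_i)$. Since $\rho(1)=\rho(2)=0$, integration by parts gives
$$m_i(F)=\mathbb E[V_F(w)\xi_i].$$
The $\xi_i$ are independent and have mean zero, and
$$\mathbb E\,\xi_i^2=\int_1^2 8\pi^2\cos^2(\pi t)\,dt=4\pi^2 .$$
Hence, by Bessel's inequality,
$$\|m(F)-m(G)\|_2\le 2\pi\sup_{w\in[1,2]^n}|V_F(w)-V_G(w)|. \tag{4.3}$$

Now $V_F(w)^{1/p}$ is the distance from $0$ to $F$ in a norm that is at most $2^{1/p}\|\cdot\|_p$. Therefore $V_F(w)^{1/p}$ and $V_G(w)^{1/p}$ are at most $2^{1/p}D$, and they differ by at most $2^{1/p}H(F,G)$. It follows that
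$$|V_F(w)-V_G(w)|\le 2pD^{p-1}H(F,G).$$
Together with (4.3), this proves (4.2). □

THEOREM 2. *For every real $k\in[1,n]$ there is a selector on the convex downward subsets of $\mathbb R^n$ that is $(2+n/k)^{1/p}$-accurate and has Lipschitz constant at most*
$$8\pi k^\beta+(n/k)^{1/p}. \tag{4.4}$$

*Proof.* Let $\tau=k^{-1/p}$. For a convex upward set $F$ define
$$s_i(F)=\max\{m_i(F)^{1/p},\ \tau\,d(F)\}\qquad(i\in I). \tag{4.5}$$
By (4.1), $s(F)\in F$ and $\|s(F)\|_p^p\le(2+n/k)\,d(F)^p$.

Let $\delta=H(F,G)<\infty$, and assume $D=d(F)\ge d(G)$. If $D=0$, then $s(F)=s(G)=0$. Otherwise define $y$ by
$$y_i=\max\{m_i(G)^{1/p},\tau D\}.$$
Since $D-d(G)\le\delta$, we have
$$\|y-s(G)\|_p\le\tau n^{1/p}\delta=(n/k)^{1/p}\delta. \tag{4.6}$$
The function $t\mapsto\max\{t^{1/p},\tau D\}$ is Lipschitz on $[0,\infty)$ with constant $p^{-1}(\tau D)^{1-p}$. So (4.2) gives
$$\|s(F)-y\|_2\le 4\pi\tau^{1-p}\delta=4\pi k^{1-1/p}\delta. \tag{4.7}$$
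If $p\ge2$, then $\|\cdot\|_p\le\|\cdot\|_2$, and (4.4) follows from (4.6) and (4.7).

Let $p<2$. The $i$-th coordinate of $s(F)-y$ vanishes unless $m_i(F)$ or $m_i(G)$ exceeds $D^p/k$. By (4.1) there are at most $4k$ such indices. Hölder's inequality and (4.7) now give
$$\|s(F)-y\|_p\le(4k)^{1/p-1/2}\cdot4\pi k^{1-1/p}\delta\le 8\pi k^{1/2}\delta .$$
With (4.6), this proves (4.4). □

## 5. Convex downward sets: lower bounds and the optimal constants

The lower bounds come from sets that constrain only $k$ coordinates. A selector must make these coordinates large on average, and by Lemma 2 it must leave most of the others small. So it has to react when one more coordinate becomes constrained. For $p\ge2$ it suffices to add one coordinate at a time. For $p<2$ we have to combine $k$ such reactions, which is done by the next lemma.

LEMMA 3. *Let $\sigma$ map the nonempty convex polytopes of $\mathbb R^k$, including singletons, into $\mathbb R^k$. Suppose that $\|\sigma(K)-\sigma(K')\|_1\le\lambda\,H_2(K,K')$ for all $K,K'$. Let $C_i=\{z\in[0,1]^k:z_i=0\}$, with its uniform probability measure. Then*
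$$\sum_{i=1}^k\int_{C_i}\big[\sigma_i(\{z+e_i\})-\sigma_i(\{z\})\big]\,dz\le 9\lambda. \tag{5.1}$$

*Proof.* Choose Euclidean unit vectors $w^1,\dots,w^N$ such that the inequalities $\langle w^j,x\rangle\le1$ $(1\le j\le N)$ imply $\|x\|_2\le2$. Let $W$ be the matrix with these rows. Fix $r>0$ and consider the open set
$$\Omega=\{Wz+c:\ z\in\mathbb R^k,\ c\in(r,3r)^N\}\subseteq\mathbb R^N .$$
For $b=Wz+c\in\Omega$, the polytope $K_b=\{x:Wx\le b\}$ contains $z$ and lies in the Euclidean ball of radius $6r$ about $z$.

Let $b'=Wz+c'$, with the same $z$ and $c'\in(r,3r)^N$, and put $\delta=\|b-b'\|_\infty$. If $x\in K_{b'}$, then $W(x-z)\le c'\le(1+\delta/r)c$. So the point
$$z+\frac{r}{r+\delta}(x-z)$$
belongs to $K_b$, and it is within Euclidean distance $6\delta$ of $x$. By symmetry, $H_2(K_b,K_{b'})\le6\delta$. Thus $b\mapsto\sigma(K_b)$ is locally $6\lambda$-Lipschitz from $(\Omega,\|\cdot\|_\infty)$ to $(\mathbb R^k,\|\cdot\|_1)$.

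Convolve this map with a smooth probability density supported in $(-r/2,r/2)^N$. We obtain a smooth map $\Theta$, defined near every point $Wz+2r\mathbf 1$, with the same local Lipschitz bound. The map $g(z)=\Theta(Wz+2r\mathbf 1)$ satisfies
$$\|g(z)-\sigma(\{z\})\|_1\le 6r\lambda\qquad(z\in\mathbb R^k). \tag{5.2}$$

Fix $z$, and let $v^j\in\mathbb R^k$ be the $j$-th partial derivative of $\Theta$ at $Wz+2r\mathbf 1$. For every $\varepsilon\in\{-1,1\}^k$,
$$\sum_j|\langle v^j,\varepsilon\rangle|\le\max_{\eta\in\{-1,1\}^N}\Big\|\sum_j\eta_jv^j\Big\|_1\le6\lambda .$$
Averaging over $\varepsilon$ and using (2.4), we get $\sum_j\|v^j\|_2\le6\sqrt2\,\lambda\le9\lambda$. Therefore
$$\operatorname{div}g(z)=\sum_j\langle v^j,w^j\rangle\le9\lambda .$$
Integration over $[0,1]^k$ gives (5.1) with $g(\cdot)$ in place of $\sigma(\{\cdot\})$. Now let $r\to0$ and use (5.2). □

PROPOSITION 2. *Let $\alpha\ge1$, and let $s$ be an $L$-Lipschitz selector on the finitely generated upward subsets of $\mathbb R^n$. Suppose that*
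$$\|s(F)\|_p\le\alpha\max\{d(F),1\}\qquad\text{whenever }F\subseteq\mathbb R^n_+. \tag{5.3}$$
*Then*
$$L\ge\frac1{24}\Big(\frac{n}{(5\alpha)^p}\Big)^{\beta}. \tag{5.4}$$

*Proof.* Since $L\ge1$, we may assume $n\ge(5\alpha)^p$. Let $k$ be as in Lemma 2 and let $(S,i,T)$ be a random triple. It suffices to show that $L\ge k^\beta/12$. By (5.3), Lemma 2 applies to $u=s(F)$ whenever $F\subseteq\mathbb R^n_+$ and $d(F)\le k^{1/p}$.

*Case 1°: $p\ge2$.* For $J\subseteq I$ with at most $k$ elements, put
$$F_J=\Big\{u\in\mathbb R^n_+:\ \sum_{j\in J}(1-u_j)^+\le\frac k2\Big\}. \tag{5.5}$$
This upward set is generated by the polytope $F_J\cap[0,1]^n$. It contains $\mathbf 1_J$, so $d(F_J)\le k^{1/p}$.

Clearly $F_S\subseteq F_T$. Given $u\in F_T$, let $v=\sum_{j\in S}(1-u_j)^+e_j$. Then $\|v\|_1\le k/2+1$ and $\|v\|_p\le k^{1/p}$. Adding $\frac2{k+2}v$ to $u$ multiplies each $(1-u_j)^+$, $j\in S$, by $\frac{k}{k+2}$, and so produces a point of $F_S$. Hence
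$$H(F_S,F_T)\le 2k^{1/p-1}.$$

The coordinates in $S$ of any point of $F_S$ have mean at least $1/2$, so $\mathbb E\,s_i(F_S)\ge1/2$. Conditioning on $T$ and using Lemma 2, we get $\mathbb E\,s_i(F_T)\le1/4$. Thus
$$\frac14\le\mathbb E\,[s_i(F_S)-s_i(F_T)]\le 2Lk^{1/p-1},$$
that is, $L\ge k^\beta/8$.

*Case 2°: $p<2$.* For a convex polytope $K\subseteq\mathbb R^S$, let $\sigma(K)$ be the coordinate projection of $s(K+\mathbb R^n_+)$ onto $\mathbb R^S$. Two applications of Hölder's inequality give
$$\|\sigma(K)-\sigma(K')\|_1\le k^{1-1/p}L\,H(K,K')\le L\sqrt k\,H_2(K,K').$$
Given the triple, choose $z$ uniformly in $[0,1]^T$. Applying Lemma 3 for each $S$ and averaging over $S$, we obtain
$$k\,\mathbb E\big[s_i(z+e_i+\mathbb R^n_+)-s_i(z+\mathbb R^n_+)\big]\le 9L\sqrt k. \tag{5.6}$$
The first term in the bracket is at least $1$, because $s$ is a selector. We have $d(z+\mathbb R^n_+)\le k^{1/p}$, and, given $T$ and $z$, the index $i$ is uniform outside $T$. So by Lemma 2 the second term has expectation at most $1/4$. Now (5.6) gives $3k/4\le9L\sqrt k$, that is, $L\ge\sqrt k/12$. □

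THEOREM 3. *For all $n\ge1$ and $1\le p<\infty$,*
$$\frac1{24}\,n^{\theta}\le\Lambda_p(n)\le 27\,n^{\theta}. \tag{5.7}$$
*The lower bound holds even for selectors defined only on the finitely generated downward sets.*

*Proof.* Let $k_0=n^{1/(1+p\beta)}$. Then $k_0^\beta=(n/k_0)^{1/p}=n^\theta$. Since $8\pi+1<27$, Theorem 2 with $k=k_0$ gives the upper bound.

Let $s$ be an $L$-Lipschitz selector on the finitely generated upward sets, and let $\alpha>L$. For $t>0$, the map $s^t(F)=s(tF)/t$ is again an $L$-Lipschitz selector. By (2.2),
$$\|s^t(F)\|_p\le t^{-1}\|s(\mathbb R^n_+)\|_p+L\,d(F)\qquad(F\subseteq\mathbb R^n_+).$$
So $s^t$ satisfies (5.3) for large $t$, and (5.4) holds. Letting $\alpha$ decrease to $L$, we get $24L\,(5L)^{p\beta}\ge n^\beta$. Hence $(24L)^{1+p\beta}\ge n^\beta$, which is the lower bound. □

THEOREM 4. *For all $n\ge1$, $1\le p<\infty$ and $\alpha\ge3^{1/p}$,*
$$\frac1{24}\max\Big\{n^\theta,\Big(\frac{n}{(5\alpha)^p}\Big)^{\beta}\Big\}\le\Lambda_p(n,\alpha)\le 27\max\Big\{n^\theta,\Big(\frac{3n}{\alpha^p}\Big)^{\beta}\Big\}. \tag{5.8}$$

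*Proof.* An $\alpha$-accurate selector satisfies (5.3), so the lower bound follows from Proposition 2 and Theorem 3.

For the upper bound, apply Theorem 2 with $k=\max\{k_0,3n/\alpha^p\}\in[1,n]$. The selector is $\alpha$-accurate, since $2+n/k\le2+\alpha^p/3\le\alpha^p$. Also $(n/k)^{1/p}\le n^\theta\le k^\beta$, so its Lipschitz constant is at most $27k^\beta$. □

REMARK 2. The selector (4.5) uses the origin as a reference point, and for $p\le2$ this is essential. Suppose that an $L$-Lipschitz selector on the convex upward sets commutes with translations, as the Steiner point does. Apply Lemma 3 with $k=n$ and $\sigma(K)=s(K+\mathbb R^n_+)$. Each integrand in (5.1) equals $1$, so $n\le9L\sqrt n$. Thus $L\ge\sqrt n/9$.

## 6. Retractions onto a convex downward set

The lower bounds of Section 5 vary the set. We now obtain a similar obstruction from a single cone, by encoding the constrained coordinates in the point to be approximated.

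THEOREM 5. *Let $1\le p<\infty$, $p\ne2$, and let $n\ge2$ be a power of $2$. Suppose that $(\mathbb R^{3n},\|\cdot\|_p)$ admits an $L$-Lipschitz retraction onto each of its polyhedral convex downward cones. Then*
$$L\ge c_p\begin{cases}(n/\ln(2n))^{1/5}&\text{if }p=1,\\[2pt] n^{\frac{2-p}{p(p+4)}}&\text{if }1<p<2,\\[2pt] n^{\frac{p-2}{p(p+2)}}&\text{if }2<p<\infty,\end{cases} \tag{6.1}$$
*where $c_p>0$ depends only on $p$.*

*Proof.* Clearly $L\ge1$. If $n<(10L)^p$, then $L>n^{1/p}/10$ and (6.1) holds. Otherwise let $k$ be given by Lemma 2 with $\alpha=2L$, so that
$$k\ge\frac{n}{2(10L)^p}. \tag{6.2}$$
Let $q$ be the exponent conjugate to $p$. Put $\kappa=\sqrt q$ if $p>1$, and $\kappa=\sqrt{2\ln(2n)}$ if $p=1$. Let
$$\gamma=\frac{(k/n)^{1/2-1/p}}{16\kappa L}. \tag{6.3}$$

Let $M$ be the normalized Walsh–Hadamard matrix of order $n$. It is symmetric, its entries are $\pm n^{-1/2}$, and $M^2$ is the identity. Consider
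$$F=\{(a,b,u)\in\mathbb R^{3n}:\ a\ge y,\ b\ge-y,\ u\ge\gamma|My|\ \text{ for some }y\in\mathbb R^n\}. \tag{6.4}$$
This set is upward, and it is a polyhedral convex cone, being a projection of one. Let $R$ be an $L$-Lipschitz retraction onto $F$. Comparison with a nearest point of $F$ shows that
$$\|R(x)-x\|_p\le(L+1)\,d_F(x)\le2L\,d_F(x).$$

For $z\in\mathbb R^n$ put $x(z)=(Mz/\gamma,-Mz/\gamma,0)$, and write $R(x(z))=(a,b,g(z))$. Since $x(z)+(0,0,|z|)\in F$, we have $\|R(x(z))-x(z)\|_p\le2L\|z\|_p$. This estimate and the Lipschitz property of $R$ give
$$\|g(z)\|_p\le2L\|z\|_p, \tag{6.5}$$
$$\|g(z)-g(z')\|_p\le\frac{2L}{\gamma}\,\|M(z-z')\|_p. \tag{6.6}$$

Let $y$ be as in (6.4) for the point $(a,b,g(z))$, and let $v=y-Mz/\gamma$. Then $v\le a-Mz/\gamma$ and $-v\le b+Mz/\gamma$. The right sides are the first two blocks of $R(x(z))-x(z)$, so $\|v\|_p\le2L\|z\|_p$. Since $g(z)\ge|z+\gamma Mv|$, every $\zeta\in\mathbb R^n$ satisfies
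$$\langle|\zeta|,g(z)\rangle\ge\langle\zeta,z\rangle-2L\gamma\,\|z\|_p\,\|M\zeta\|_q. \tag{6.7}$$

Now choose a uniform $k$-subset $S$ of $I$, uniform signs $\varepsilon_j$, and uniform numbers $t_j\in[0,1]$, all independently. Put
$$\zeta=\sum_{j\in S}\varepsilon_je_j,\qquad z=\sum_{j\in S}\varepsilon_jt_je_j,\qquad z^i=z-z_ie_i .$$
Each coordinate of $M\zeta$ is $n^{-1/2}$ times a sum of $k$ independent signs. So (2.4) and (2.5) give
$$\mathbb E\|M\zeta\|_q\le\kappa\,k^{1/2}n^{1/2-1/p}.$$
Also $\|z\|_p\le k^{1/p}$ and $\mathbb E\langle\zeta,z\rangle=k/2$. By (6.7) and (6.3),
$$\mathbb E\sum_{i\in S}g_i(z)\ge\frac k2-\frac k8 .$$
On the other hand, let $i$ be uniform in $S$. Given $T=S\setminus\{i\}$ and $z^i$, the index $i$ is uniform outside $T$. Hence (6.5) and Lemma 2 give $\mathbb E\sum_{i\in S}g_i(z^i)\le k/4$. Consequently,
$$\Delta:=\mathbb E\sum_{i\in S}\big[g_i(z)-g_i(z^i)\big]\ge\frac k8. \tag{6.8}$$

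We claim that (6.6) alone implies
$$\Delta\le\frac{2L}{\gamma}\min\big\{k\,n^{1/p-1/2},\ k^{1-1/p}n^{1/2}\big\}. \tag{6.9}$$
Mollifications of $g$ satisfy (6.6) and converge uniformly to $g$, so in proving (6.9) we may assume that $g$ is smooth. Let $J$ be its Jacobian matrix at $z$. Applying the identity
$$\int_0^1\phi(t)\,dt-\phi(0)=\int_0^1(1-t)\phi'(t)\,dt$$
in the variable $t_i$, we get
$$\Delta=\mathbb E\sum_{i\in S}(1-t_i)\varepsilon_iJ_{ii}\le\mathbb E\sum_{i\in S}|J_{ii}| .$$
By (6.6), $\|Jh\|_p\le(2L/\gamma)\|Mh\|_p$ for all $h$. The choice $h=e_i$ gives $|J_{ii}|\le(2L/\gamma)n^{1/p-1/2}$, and hence the first bound in (6.9). The choice $h=Me_j$ gives $\|JMe_j\|_p\le2L/\gamma$. Writing $J=(JM)M$ and using Hölder's inequality, we obtain
$$\sum_{i\in S}|J_{ii}|\le n^{-1/2}\sum_{j\in I}\sum_{i\in S}|(JM)_{ij}|\le\frac{2L}{\gamma}\,k^{1-1/p}n^{1/2}.$$
This proves (6.9).

From (6.8), (6.9) and (6.3) it follows that
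$$256\,\kappa L^2\ge\max\big\{k^{1/2-1/p},\ k^{1/2}n^{1/p-1}\big\}.$$
Use the first term for $p>2$ and the second for $p<2$, and substitute (6.2). With a constant $c'_p>0$ depending only on $p$, we get
$$\kappa L^{1+p/2}\ge c'_p\,n^{1/2-1/p}\quad(p>2),\qquad \kappa L^{2+p/2}\ge c'_p\,n^{1/p-1/2}\quad(p<2).$$
These inequalities give (6.1). □

COROLLARY 1. *For $1\le p\le\infty$, the following statements about the sequence space $\ell_p$, ordered coordinatewise, are equivalent:*

*1°. Every nonempty closed convex downward subset of $\ell_p$ is a Lipschitz retract of $\ell_p$.*

*2°. Every nonempty closed convex downward cone in $\ell_p$ is a Lipschitz retract of $\ell_p$.*

*3°. $p=2$ or $p=\infty$.*

*Proof.* Statement 2° is a special case of 1°.

2° ⇒ 3°. Let $p\notin\{2,\infty\}$. By Theorem 5, for each integer $j\ge1$ there is a closed convex downward cone $A_j$ in some $(\mathbb R^{N_j},\|\cdot\|_p)$ that admits no $j$-Lipschitz retraction. Split the coordinates of $\ell_p$ into consecutive blocks of lengths $N_j$. Let $A$ consist of the elements of $\ell_p$ whose $j$-th block lies in $A_j$ for every $j$. Then $A$ is a closed convex downward cone.

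Suppose that there is an $L$-Lipschitz retraction onto $A$. Restrict it to the $j$-th block and compose it with the projection onto that block. Since all the cones contain $0$, this is an $L$-Lipschitz retraction onto $A_j$. For $j\ge L$ we have a contradiction.

3° ⇒ 1°. For $p=2$ the metric projection is 1-Lipschitz. For $p=\infty$ we use (1.1), as in [7]. For each $a\in A$, the point $x-\|x-a\|_\infty\mathbf 1$ lies below $a$ and so belongs to $A$. Since $A$ is closed, $x-d_A(x)\mathbf 1\in A$. This defines a 2-Lipschitz retraction. □

REMARK 3. Unlike the exponents of Theorems 3 and 4, those of Theorem 5 are not claimed to be optimal. For a convex downward subset of $\mathbb R^N$, Theorem 2 and Remark 1 give a retraction with constant at most $27N^{\theta(p)}+1$. The Euclidean metric projection gives one with constant at most $N^{|1/2-1/p|}$. We do not know the exact order of growth for a fixed set.
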